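\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Ord}{\mathrm{ord}}
\newcommand{\Exc}{\mathrm{exc}}
\newcommand{\ii}{\mathrm i}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\proofin}[1]{\noindent\emph{Proof:} Given in Appendix~\ref{#1}.\par\smallskip}

\begin{document}
\title{Exact Stabilizer-State Identification from a Single Difference Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Lu recently found the Gram spectrum of $k$ copies of the pure
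$n$-qubit stabilizer states, and with it the optimal probability of
identifying a uniformly random such state. We give a short elementary proof
of their theorem for all $n,k\geq1$. The Gram matrix is the value at $t=1$
of a matrix polynomial $K(t)$ with $K(0)=I$. A sum over the $4(2^n-1)$
nearest neighbors of a stabilizer state relates $K(2t)$ to $K(t)$. This
equation gives the eigenvalues as products, and the constancy of $\Tr K(t)$
gives the multiplicities. The proof needs no Clifford tensor-power duality,
no moment formula, and no continuation from large $n$. The critical curve at
$k=n+c$ and both of its tail laws follow from the same products.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Stabilizer states are basic to quantum coding and to the classical
simulation of quantum circuits. There are
\begin{equation}
 N_n=2^n\prod_{j=1}^n(2^j+1)
 \label{eq:N}
\end{equation}
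of them on $n$ qubits~\cite{AG}. Suppose that one is drawn uniformly at
random and that $k$ copies of it may be measured jointly. This paper
concerns the largest probability with which the state can then be named.

Hayashi and Lu determined this probability for all $n$ and $k$ by
diagonalizing the Gram matrix of the $k$-fold tensor powers
\cite[Theorem~1]{HL}. They deduced its limit at $k=n+c$, which had been left
open in~\cite{HLpartial}. Their proof, the only one known to us, starts from
the stabilizer moment formula~\cite{GNW} and the duality theory of Clifford
tensor powers~\cite{MG}. It finds one family of eigenvalues by counting
flags of isotropic subspaces, a second by shortening relation operators, and
the multiplicities from fixed-space statistics of classical
groups~\cite{FS}. This settles the range $n\geq k$, and a polynomial
continuation covers the rest.

Here we reprove the theorem by working with the entries of the Gram matrix.
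Apart from Clifford symmetry, we use only that a stabilizer state has $2^j$
nonzero amplitudes, for some $j$, and that they differ by fourth roots of
unity. A four-term sum then yields a difference equation
(Lemma~\ref{lem:equation}), and a change of basis in a space of polynomials
solves it (Lemma~\ref{lem:solution}). The same two steps cover every $n$,
every $k$, and both families of eigenvalues. The rest of the proof rewrites
the answer in the notation of~\cite{HL}.

Other learning results bound the number of copies. Montanaro showed that
Bell sampling needs $O(n)$ of them~\cite{Montanaro}, and Chang
\emph{et al.} located the optimum within an additive constant, with an
efficient algorithm~\cite{Chang}. The moduli of the Gram entries were
counted by Kueng and Gross~\cite{KG}, and Johnston \emph{et al.} used such
counts for zero-error list identification~\cite{JLRS}. The spectrum also
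depends on the phases of the entries.

Our method adapts the neighbor recurrence of distance-regular
graphs~\cite{BCN}. For dual polar graphs, Stanton showed that the spherical
functions are $q$-analogues of the Krawtchouk polynomials~\cite{Stanton}.
The products and weights in Section~\ref{sec:spectrum} are the classical
generating functions and orthogonality weights of these dual $q$-Krawtchouk
polynomials~\cite[Sec.~14.17]{KLS}, though we prove everything we need about
them. Moorhouse and Williford treated a signed version of the symplectic
dual polar graph, over $\F_q$ with $q\equiv1\pmod4$, with similar generating
functions~\cite{MW}. Magni and Turkeshi recently used dual polar graphs to
diagonalize a different Gram matrix, that of the operators spanning the
Clifford commutant, and the same products appear there~\cite{MT}. Our
contribution is to show that the complex overlaps of qubit stabilizer
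states obey such a recurrence, with one correction term when $4\mid k$.

\section{Setting and main results}
\label{sec:results}
Let $\Stab_n$ be the set of pure $n$-qubit stabilizer states, fix a unit
vector $|x\rangle$ for each $x\in\Stab_n$, and put $D=2^n$. The optimal
success probability and the Gram matrix are
\begin{equation}
 P^*_{n,k}:=\max_{\{\Pi_x\}}\frac1{N_n}\sum_{x\in\Stab_n}
 \Tr\bigl(\Pi_x\,|x\rangle\!\langle x|^{\otimes k}\bigr),
 \qquad (H_{n,k})_{xy}:=\langle x|y\rangle^k,
\end{equation}
where $\{\Pi_x\}$ ranges over all POVMs on the $k$ copies. The residue of
$k$ enters through three integers:
\begin{equation}
 \delta:=\operatorname{sgn}\cos\frac{k\pi}4,\qquad
 \epsilon:=\begin{cases}1,&4\mid k,\\0,&4\nmid k,\end{cases}\qquad
 h:=\frac{k-2+\delta-\epsilon}2\geq0.
 \label{eq:parameters}
\end{equation}
Table~\ref{tab:parameters} lists them. When $4\mid k$, the copy numbers $k$
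and $k-1$ have the same $\delta$ and $h$.

\begin{table}[ht]
\centering
\caption{The parameters of Eq.~\eqref{eq:parameters}, and
$\sigma:=2\operatorname{Re}[((1+\ii)/2)^k]$.}
\label{tab:parameters}
\begin{tabular}{cccccc}
\toprule
$k\bmod8$&$\pm1$&$\pm3$&$\pm2$&$0$&$4$\\
\midrule
$\delta$&$1$&$-1$&$0$&$1$&$-1$\\
$\epsilon$&$0$&$0$&$0$&$1$&$1$\\
$h$&$(k-1)/2$&$(k-3)/2$&$k/2-1$&$k/2-1$&$k/2-2$\\
$\sigma$&$2^{(1-k)/2}$&$-2^{(1-k)/2}$&$0$&$2^{1-k/2}$&$-2^{1-k/2}$\\
\bottomrule
\end{tabular}
\end{table}

We state the theorem in its original form; a more compact one is
Proposition~\ref{prop:spectrum}. Empty products are one. The statement uses
the group orders $|O^+(0,2)|=1$,
\begin{equation}
 |O^\pm(2m,2)|=2^{m(m-1)+1}(2^m\mp1)\prod_{j=1}^{m-1}(4^j-1)\quad(m\geq1),
 \qquad
 |\Sp(2m,2)|=2^{m^2}\prod_{j=1}^m(4^j-1),
 \label{eq:orders}
\end{equation}
and
\begin{equation}
 |O_k^{\rm st}(2)|=
 \begin{cases}
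 |O^\delta(k-1,2)|,&k\text{ odd},\\
 2|\Sp(k-2,2)|,&k\equiv2\pmod4,\\
 2^{k-2}|O^\delta(k-2,2)|,&4\mid k.
 \end{cases}
 \label{eq:Ost}
\end{equation}
Here $O_k^{\rm st}(2)$ consists of the elements of $\mathrm{GL}(k,\F_2)$
that fix $\bm1=(1,\ldots,1)$ and preserve Hamming weights modulo four. Our
proof uses these orders only as numbers, but for completeness
Appendix~\ref{app:order} verifies Eq.~\eqref{eq:Ost}. Put
\begin{equation}
 Z_{n,k}:=D\prod_{j=0}^{k-2}(D+2^j),\qquad
 F_r(z):=\frac{2^{r(r-1)}\prod_{j=0}^{r-1}(z+2^{1-j})}{\prod_{j=1}^r(2^j-1)},
 \qquad
 W_m(D):=\prod_{j=0}^{m-2}(D^2-4^j).
\end{equation}
For $0\leq r\leq h$ and $m=\lfloor k/2\rfloor-r$, put
\begin{equation}
 M^{\Ord}_{k,r}(D):=
 \begin{cases}
 \dfrac{D(D-\delta2^{m-1})(D+2^{2m-1})W_m(D)}{|O^\delta(2m,2)|},
   &k\text{ odd},\\[2.2ex]
 \dfrac{D(D+2^{2m-2})W_m(D)}{2|\Sp(2m-2,2)|},&k\equiv2\pmod4,\\[2.2ex]
 \dfrac{(D-\delta2^{m-1})(D+2^{2m-2})W_m(D)}{2^{2m-2}|O^\delta(2m-2,2)|},
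   &4\mid k,
 \end{cases}
 \label{eq:M}
\end{equation}
except that $M^{\Ord}_{k,r}(D):=D$ when $m=0$, which can happen only for
$k\equiv\pm1\pmod8$.

\begin{theorem}[Finite-copy spectrum and optimum; Theorem~1 of \cite{HL}]
\label{thm:main}
Let $n,k\geq1$. Counted with multiplicity, the positive eigenvalues of
$H_{n,k}$ are as follows.
\begin{enumerate}
\item For $0\leq r\leq h$, the ordinary eigenvalue
\begin{equation}
 \lambda^{\Ord}_{k,r}(n):=\frac{N_n|O_k^{\rm st}(2)|}{Z_{n,k}}F_r(2^{n+3-k})
 \label{eq:lambda}
\end{equation}
occurs $M^{\Ord}_{k,r}(D)$ times.
\item If $4\mid k$, then for $1\leq r\leq h+1$ the exceptional eigenvalue
$\lambda^{\Exc}_{k,r}(n):=\lambda^{\Ord}_{k-1,r-1}(n)$ occurs
$M^{\Exc}_{k,r}(D):=D^{-1}M^{\Ord}_{k-1,r-1}(D)$ times.
\end{enumerate}
A listed multiplicity may be zero, and the multiplicities of equal
eigenvalues add. If $(\lambda_a,M_a)$ runs through this list, then
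$\dim\ker H_{n,k}=N_n-\sum_aM_a$, and the pretty-good measurement attains
\begin{equation}
 P^*_{n,k}=\Bigl[\frac1{N_n}\sum_aM_a\sqrt{\lambda_a}\Bigr]^2.
 \label{eq:optimum}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
By Section~\ref{sec:measurement}, it suffices to find the spectrum. Multiply
each entry $\langle x|y\rangle^k$ by $t^j$, where
$|\langle x|y\rangle|^2=2^{-j}$, and call the result $K(t)$.
Section~\ref{sec:equation} splits $K(t)$ into one block, or two if
$4\mid k$. Each block has constant trace and satisfies
\[
 (I+tB-2^d\alpha\beta t^2I)\,K(t)=(1+\alpha t)(1-\beta t)\,K(2t),
\]
where $B$ is a constant matrix, $\alpha=2^{\delta-h}$, $\beta=2^{-h}$, and
$d$ is $n$ or $n-1$. With a scalar in place of $B$, this equation is solved
by $d+1$ products of linear factors, which form a basis of the polynomials
of degree at most $d$. Section~\ref{sec:spectrum} expands $K(t)$ in this
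basis and finds that the coefficients are spectral projectors. Their ranks
are read off by expanding the constant $\Tr K(t)$ in the same basis.
Appendix~\ref{app:main} puts the steps together.
\end{proof}

The critical curve is a consequence, derived in Section~\ref{sec:limit}. To
state it, let $A:=\prod_{j\geq1}(1+2^{-j})$ and
$Q:=\prod_{j\geq1}(1-4^{-j})$. For integers $c$ and $r\geq0$, write
$u=2r-c$ and set
\begin{equation}
 w_r(c):=\frac{2^{-(u^2+3u+4)/2}(1+2^{-u-2})}{AQ},\qquad
 \lambda_r(c):=2^{(c-1)(c-2)/2+1}\,QR_c\,F_r(2^{3-c}),
 \label{eq:limit-data}
\end{equation}
where $R_c:=\prod_{j=1}^{1-c}(1+2^{-j})$ for $c\leq1$ and
$R_c:=\prod_{j=0}^{c-2}(1+2^j)^{-1}$ for $c\geq2$.

\begin{theorem}[Critical curve; Theorem~2 of \cite{HL}]
\label{thm:curve}
For each $c\in\mathbb Z$,
\begin{equation}
 \lim_{n\to\infty}P^*_{n,n+c}=P_\infty(c):=
 \Bigl[\sum_{r\geq0}w_r(c)\sqrt{\lambda_r(c)}\Bigr]^2,
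 \qquad\text{and}\qquad
 \sum_{r\geq0}w_r(c)\lambda_r(c)=1.
\end{equation}
\end{theorem}

\section{Reduction to the Gram spectrum}
\label{sec:measurement}
The first step disposes of the optimization over measurements. It is the
standard argument for symmetric ensembles~\cite{EMV}, and \cite{HL} begins
in the same way.

\begin{lemma}[Optimal measurement]
\label{lem:pgm}
The pretty-good measurement attains $P^*_{n,k}$, and
$P^*_{n,k}=(\Tr\sqrt{H_{n,k}}/N_n)^2$.
\end{lemma}
\proofin{app:pgm}

\section{The Gram polynomial}
\label{sec:equation}
Lemma~\ref{lem:pgm} leaves us with one matrix to diagonalize. In this
section we place that matrix in a one-parameter family and derive an
equation for the family by summing over nearest neighbors.

\subsection{Amplitudes and neighbors}
Let $\mathcal P=\{\zeta\,\mathsf Z^{v'}\mathsf X^v:\zeta^4=1,\
v,v'\in\F_2^n\}$ be the Pauli group, and let $|v\rangle$, $v\in\F_2^n$, be
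the computational basis. We use two standard facts~\cite{AG,DD}.
\begin{itemize}
\item[(S1)] The Clifford unitaries, global phases included, normalize
$\mathcal P$ and act transitively on stabilizer unit vectors.
\item[(S2)] A stabilizer state has $2^j$ nonzero amplitudes in the
computational basis, for some $0\leq j\leq n$, and the ratio of any two of
them is a fourth root of unity.
\end{itemize}
Given $x,y\in\Stab_n$, we always choose a Clifford unitary $C$ with
$C|x\rangle=|0\rangle$ and write
\begin{equation}
 y_v:=\langle v|C|y\rangle,\qquad\text{so that}\quad y_0=\langle x|y\rangle.
 \label{eq:coordinates}
\end{equation}
By (S2), $|\langle x|y\rangle|^2$ is zero or of the form $2^{-j}$. Call $x'$
a \emph{neighbor} of $x$ if $|\langle x|x'\rangle|^2=1/2$. As is well
known~\cite{GMC}, the neighbors of $x$ are the $4(D-1)$ states
\begin{equation}
 C^\dagger\,\frac{|0\rangle+\bar\zeta|v\rangle}{\sqrt2},
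 \qquad v\neq0,\quad\zeta^4=1.
 \label{eq:neighbors}
\end{equation}
Indeed, (S2) allows no others, and $(|0\rangle+\bar\zeta|v\rangle)/\sqrt2$
is prepared from $|0\rangle$ by Hadamard, phase, and CNOT gates.

For a complex number $z$ with $|z|^2=2^{-j}$, $j\in\mathbb Z_{\geq0}$, put
$\kappa_t(z):=z^kt^j$, and put $\kappa_t(0):=0$. Then
$\kappa_t(zz')=\kappa_t(z)\kappa_t(z')$. The \emph{Gram polynomial} is the
$N_n\times N_n$ matrix
\begin{equation}
 K(t)_{xy}:=\kappa_t(\langle x|y\rangle).
\end{equation}
Its diagonal entries are one, $K(0)=I$, and $K(1)=H_{n,k}$. Its linear
coefficient $K'(0)$ is supported on pairs of neighbors.

\subsection{The Pauli average and the difference equation}
Averaging over $\mathcal P$ gives a projector that will separate the two
families of eigenvalues. It is the counterpart, on $\mathbb C^{N_n}$, of the
code projector $|\mathcal P|^{-1}\sum_gg^{\otimes k}$ used
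in~\cite{ZKGG,GNW,HL}.

\begin{lemma}[Pauli average]
\label{lem:J}
There is an orthogonal projector $J$ that commutes with every $K(t)$ and
satisfies
\begin{equation}
 (JK(t))_{xy}=\frac\epsilon D\sum_{v\in\F_2^n}\kappa_t(y_v).
 \label{eq:JK}
\end{equation}
In particular $\Tr JK(t)=\epsilon N_n/D$, and $J=0$ unless $4\mid k$.
\end{lemma}
\proofin{app:J}

\begin{lemma}[Difference equation]
\label{lem:equation}
Let $\alpha:=2^{\delta-h}$, $\beta:=2^{-h}$, and
$B:=K'(0)+(\alpha-\beta)I$. Then
\begin{equation}
 \bigl[I+tB-2^{n-\epsilon}\alpha\beta\,t^2(I+J)\bigr]K(t)
 =(1+\alpha t)(1-\beta t)\,K(2t).
 \label{eq:difference}
\end{equation}
\end{lemma}
\proofin{app:equation}

The argument $2t$ arises as follows. If $|\langle x|y\rangle|^2=2^{-j}$,
then exactly $2^j$ of the amplitudes $y_v$ are nonzero. A sum over the
neighbors~\eqref{eq:neighbors} counts them, and so turns $t^j$ into
$(2t)^j$.

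\section{Eigenvalues and multiplicities}
\label{sec:spectrum}
On $\ker J$ and on $\ran J$, the coefficient of $t^2$ in the bracket of
Eq.~\eqref{eq:difference} is a scalar. We now solve every equation of that
form, and then read off the spectrum at $t=1$.

\subsection{Solution of the difference equation}
For $\alpha,\beta>0$, $\gamma:=\alpha/\beta$, and integers
$0\leq\ell\leq d$, define
\begin{equation}
 f_{d,\ell}(t):=\prod_{j=0}^{d-\ell-1}(1+2^j\alpha t)
                \prod_{j=0}^{\ell-1}(1-2^j\beta t),
 \qquad
 \mu_{d,\ell}:=\gb d\ell\,
 \frac{\gamma^\ell\,2^{-\binom\ell2}\,(1+2^{d-2\ell}\gamma)}
      {\prod_{j=-\ell}^{d-\ell}(1+2^j\gamma)}.
 \label{eq:f-mu}
\end{equation}
Here $\gb d\ell:=\prod_{j=0}^{\ell-1}(2^{d-j}-1)/(2^{j+1}-1)$ is the
Gaussian binomial coefficient. Both $\gb d\ell$ and $\mu_{d,\ell}$ are zero
for $\ell$ outside $[0,d]$.

\begin{lemma}[Product solutions]
\label{lem:solution}
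Let $\alpha,\beta>0$ and let $d\geq0$ be an integer.
\begin{enumerate}
\item[(a)] $\sum_{\ell=0}^d\mu_{d,\ell}f_{d,\ell}(t)=1$ for all $t$.
\item[(b)] Let $B$ be an operator and $K(t)$ an operator polynomial on a
finite-dimensional complex space $V\neq0$. Suppose that $K(0)=I$, that
$\Tr K(t)$ is constant, and that
\begin{equation}
 (I+tB-2^d\alpha\beta t^2I)\,K(t)=(1+\alpha t)(1-\beta t)\,K(2t).
 \label{eq:abstract}
\end{equation}
Then $V=\bigoplus_{\ell=0}^dV_\ell$, where $K(t)$ acts on $V_\ell$ as the
scalar $f_{d,\ell}(t)$ and $\dim V_\ell=\mu_{d,\ell}\dim V$.
\end{enumerate}
\end{lemma}
\proofin{app:solution}

\subsection{The complete spectrum}
From here on $\alpha=2^{\delta-h}$ and $\beta=2^{-h}$, so
$\gamma=2^\delta$. Write
\begin{equation}
 \Lambda_{d,\ell}:=f_{d,\ell}(1)
 =\prod_{j=0}^{d-\ell-1}(1+2^{j+\delta-h})\prod_{j=0}^{\ell-1}(1-2^{j-h}),
 \qquad
 s_d:=\sum_{\ell=0}^d\mu_{d,\ell}\sqrt{\Lambda_{d,\ell}}.
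 \label{eq:Lambda}
\end{equation}
The number $\Lambda_{d,\ell}$ is positive for $\ell\leq h$ and zero for
$\ell>h$.

\begin{proposition}[Spectrum in product form]
\label{prop:spectrum}
For all $n,k\geq1$, the eigenvalues of $H_{n,k}$ on $\ker J$ are
$\Lambda_{n-\epsilon,\ell}$, $0\leq\ell\leq n-\epsilon$, with multiplicities
$(1-\epsilon/D)N_n\mu_{n-\epsilon,\ell}$. If $4\mid k$, its eigenvalues on
$\ran J$ are $\Lambda_{n,\ell}$, $0\leq\ell\leq n$, with multiplicities
$D^{-1}N_n\mu_{n,\ell}$. Hence
\begin{equation}
 \sqrt{P^*_{n,k}}=\Bigl(1-\frac\epsilon D\Bigr)s_{n-\epsilon}
                  +\frac\epsilon D\,s_n.
 \label{eq:compact}
\end{equation}
\end{proposition}
\proofin{app:product-form}

\subsection{Comparison with the sector formulas}
The spectrum is now known, and it remains to recognize it in
Theorem~\ref{thm:main}. We abbreviate
\begin{equation}
 T(a):=\prod_{j=-\infty}^{a-1}(1+2^j)\quad(a\in\mathbb Z),\qquad
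 \varphi_a:=\prod_{j=1}^a(1-2^{-j})\quad(0\leq a\leq\infty).
\end{equation}

\begin{lemma}[Change of notation]
\label{lem:notation}
Let $0\leq r\leq h$, $\ell=h-r$, and $d=n-\epsilon$. Then
$M^{\Ord}_{k,r}(D)=(1-\epsilon/D)N_n\mu_{d,\ell}$. If $\ell\leq d$, then
also
\begin{equation}
 \lambda^{\Ord}_{k,r}(n)
 =\frac{\varphi_h\,T(n-k+r+2)}{\varphi_r\,T(\delta-h)}=\Lambda_{d,\ell}.
 \label{eq:lambda-T}
\end{equation}
\end{lemma}
\proofin{app:notation}

\noindent\emph{Proof of Theorem~\ref{thm:main}:} Given in
Appendix~\ref{app:main}.

\section{The critical window}
\label{sec:limit}
With the finite spectrum in hand, we let $n\to\infty$ at $k=n+c$. As
in~\cite{HL}, the tool is dominated convergence. Each finite term equals its
limit times an explicit bounded factor, so no separate tail estimate is
needed. To include the zero eigenvalues, we define $w_r(c)$ by
Eq.~\eqref{eq:limit-data} for all $r\in\mathbb Z$, and put
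$\lambda_r(c):=0$ for $r<0$.

\begin{lemma}[Finite-size factors]
\label{lem:factors}
For all $c,r\in\mathbb Z$,
\begin{equation}
 \lambda_r(c)=\prod_{j\geq1}(1-2^{-r-j})(1+2^{r+2-c-j}).
 \label{eq:lambda-product}
\end{equation}
If $k=n+c$, $d=n-\epsilon$, $0\leq\ell\leq d$, and $r=h-\ell$, then
\begin{equation}
 \Lambda_{d,\ell}=\lambda_r(c)\,\frac{\varphi_h}{\varphi_\infty T(\delta-h)},
 \qquad
 \mu_{d,\ell}=w_r(c)\,
 \frac{\varphi_\infty\varphi_d}{\varphi_\ell\varphi_{d-\ell}}\,
 T(\delta-\ell)\,T(\ell-d-\delta).
 \label{eq:factors}
\end{equation}
\end{lemma}
\proofin{app:factors}

\noindent\emph{Proof of Theorem~\ref{thm:curve}:} Given in
Appendix~\ref{app:curve}.

\section{Tails of the limiting curve}
\label{sec:tails}
Equation~\eqref{eq:lambda-product} also gives the two tail laws
of~\cite{HL}. On the left, monotonicity of $\lambda_r(c)$ in $r$ suffices.
On the right we use the first-order expansion of $\lambda_r(c)$
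from~\cite{HL}, with a telescoping sum in place of the Jacobi triple
product.

\begin{proposition}[Tail laws]
\label{prop:tails}
As $m\to\infty$,
\begin{equation}
 P_\infty(-m)\sim\frac{2^{-(m^2+3m+4)/2}}{AQ},\qquad
 1-P_\infty(m)\sim2^{-m}.
\end{equation}
\end{proposition}
\proofin{app:tails}

\section{Numerical checks}
Equation~\eqref{eq:compact} is easy to evaluate in small cases. For $n=k=4$
we have $h=0$, so $s_d=\Lambda_{d,0}^{-1/2}$ by
Lemma~\ref{lem:solution}(a). Since $\Lambda_{3,0}=9$ and
$\Lambda_{4,0}=45$,
\[
 P^*_{4,4}=\Bigl(\frac5{16}+\frac1{16\sqrt{45}}\Bigr)^2\approx0.1035661.
\]
For $n=k=8$ we have $h=3$, and each sum has four nonzero terms. They give
$s_7\approx0.43709$, $s_8\approx0.21033$, and $P^*_{8,8}\approx0.19027$.
Both probabilities agree with \cite[Table~I]{HL}.

\section{Conclusion}
The Gram spectrum of the stabilizer ensemble is determined by one difference
equation and the trace of its solution. The exceptional sectors have a
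simple origin in this picture. For two orthogonal states, the sum over
neighbors carries the factor $\sum_{\zeta^4=1}\zeta^k$, which vanishes
unless $4\mid k$. When it survives, it produces the projector $J$ and splits
the problem into two instances of the same equation.

The representation-theoretic proof in~\cite{HL} also identifies the sectors,
for $n\geq k$, as irreducible Clifford modules built from CSS codes. That
description is not part of Theorems~\ref{thm:main} and~\ref{thm:curve}, and
we neither use nor reprove it.

\section*{Declaration of AI Assistance}
This paper was written by an AI system. Its calculations, including the
numerical checks, were carried out without running code.

\appendices

\section{Reduction to the Gram spectrum}
\subsection{Proof of Lemma~\ref{lem:pgm}}
\label{app:pgm}
\begin{proof}
Put $|\psi_x\rangle=|x\rangle^{\otimes k}$ and
$S=\sum_x|\psi_x\rangle\!\langle\psi_x|$, and take negative powers of $S$ on
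its range. The operator $S$ has the same nonzero spectrum as $H_{n,k}$, and
it commutes with $C^{\otimes k}$ for every Clifford unitary $C$. By (S1),
the number $a=\langle\psi_x|S^{-1/2}|\psi_x\rangle$ does not depend on $x$.
Summing over $x$ gives $N_na=\Tr\sqrt S=\Tr\sqrt{H_{n,k}}$.

For any vector $\phi$, the Cauchy--Schwarz inequality for $S^{1/4}\phi$ and
$S^{-1/4}\psi_x$ gives
$|\langle\phi|\psi_x\rangle|^2\leq a\langle\phi|\sqrt S|\phi\rangle$. Thus
$|\psi_x\rangle\!\langle\psi_x|\leq a\sqrt S$, and every POVM succeeds with
probability at most $a\Tr\sqrt S/N_n=a^2$. The pretty-good measurement
$\Pi_x=S^{-1/2}|\psi_x\rangle\!\langle\psi_x|S^{-1/2}$, completed
arbitrarily on $\ker S$, succeeds with probability $a^2$ for every $x$.
\end{proof}

\section{The Gram polynomial}
\subsection{Proof of Lemma~\ref{lem:J}}
\label{app:J}
\begin{proof}
Let $(\bm e_y)$ be the standard basis of $\mathbb C^{N_n}$. For
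$g\in\mathcal P$, define $U_g\bm e_y=\omega^k\bm e_{y'}$, where the phase
$\omega$ and the state $y'$ are given by $g|y\rangle=\omega|y'\rangle$. This
is a unitary representation of $\mathcal P$, so
$J:=|\mathcal P|^{-1}\sum_gU_g$ is an orthogonal projector. Both $U_gK(t)$
and $K(t)U_g$ have $(x,y)$ entry $\kappa_t(\langle x|g|y\rangle)$, so $J$
commutes with $K(t)$.

By (S1) we may write the elements of $\mathcal P$ as
$g=C^\dagger\zeta\,\mathsf Z^{v'}\mathsf X^vC$, and then
$\langle x|g|y\rangle=\zeta y_v$. Averaging over $\zeta,v',v$ gives
Eq.~\eqref{eq:JK}, because $\frac14\sum_{\zeta^4=1}\zeta^k=\epsilon$. For
$y=x$ the right side of Eq.~\eqref{eq:JK} is $\epsilon/D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equation}}
\label{app:equation}
\begin{proof}
The $(x,x')$ entry of $tK'(0)$ is $\kappa_t(\langle x|x'\rangle)$ if $x'$ is
a neighbor of $x$, and zero otherwise. The neighbor in
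Eq.~\eqref{eq:neighbors} has
$\langle x|x'\rangle\langle x'|y\rangle=(y_0+\zeta y_v)/2$, whatever the
phase of $|x'\rangle$. Since $\kappa_t$ is multiplicative,
\begin{equation}
 \bigl(tK'(0)K(t)\bigr)_{xy}
 =\sum_{v\neq0}\ \sum_{\zeta^4=1}
  \kappa_t\Bigl(\frac{y_0+\zeta y_v}2\Bigr).
 \label{eq:neighbor-sum}
\end{equation}
Let $\sigma$ be as in Table~\ref{tab:parameters}, and let $\tau=2^{2-k}$, so
that $4\kappa_t(1/2)=\tau t^2$. The inner sum is
\begin{equation}
 \sum_{\zeta^4=1}\kappa_t\Bigl(\frac{y_0+\zeta y_v}2\Bigr)=
 \begin{cases}
 (1+\sigma t)\,\kappa_t(y_0),&y_0\neq0,\ y_v\neq0,\\
 \tau t^2\,\kappa_t(y_0),&y_0\neq0,\ y_v=0,\\
 \epsilon\tau t^2\,\kappa_t(y_v),&y_0=0.
 \end{cases}
 \label{eq:cases}
\end{equation}
In the first case we used (S2), by which the four arguments are $y_0$,
$y_0(1\pm\ii)/2$, and $0$. We claim that
\begin{equation}
 tK'(0)K(t)=(1+\sigma t)\bigl[K(2t)-K(t)\bigr]
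 +\tau t^2\bigl[DK(t)-K(2t)\bigr]
 +\tau t^2\bigl[DJK(t)-\epsilon K(2t)\bigr].
 \label{eq:brackets}
\end{equation}

Suppose first that $y_0\neq0$ and that $2^j$ of the $y_v$ are nonzero. Then
$K(2t)_{xy}=2^j\kappa_t(y_0)$. The first case of Eq.~\eqref{eq:cases} occurs
for $2^j-1$ values of $v\neq0$ and the second for $D-2^j$, which accounts
for the first two brackets. The third bracket vanishes by
Eq.~\eqref{eq:JK}, since for $\epsilon=1$ every nonzero $y_v$ has
$\kappa_t(y_v)=\kappa_t(y_0)$.

Suppose next that $y_0=0$. Then $K(t)_{xy}=K(2t)_{xy}=0$, and by
Eqs.~\eqref{eq:JK} and~\eqref{eq:cases} both sides of
Eq.~\eqref{eq:brackets} have entry $\epsilon\tau t^2\sum_v\kappa_t(y_v)$.
This proves the claim, which rearranges to
\[
 \bigl[I+t(K'(0)+\sigma I)-\tau Dt^2(I+J)\bigr]K(t)
 =\bigl[1+\sigma t-(1+\epsilon)\tau t^2\bigr]K(2t).
\]
Table~\ref{tab:parameters} gives $\sigma=\alpha-\beta$, and
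Eq.~\eqref{eq:parameters} gives
$\alpha\beta=2^{\delta-2h}=2^\epsilon\tau=(1+\epsilon)\tau$. So this is
Eq.~\eqref{eq:difference}.
\end{proof}

\section{Eigenvalues and multiplicities}
\subsection{Proof of Lemma~\ref{lem:solution}}
\label{app:solution}
\begin{proof}
(a) We use induction on $d$, starting from $\mu_{0,0}=f_{0,0}=1$. For
$0\leq\ell<d$ we have
$f_{d,\ell}=(1+2^{d-1-\ell}\alpha t)f_{d-1,\ell}$ and
$f_{d,\ell+1}=(1-2^\ell\beta t)f_{d-1,\ell}$. Eliminating $t$ gives
\[
 (1+2^{d-1-2\ell}\gamma)f_{d-1,\ell}
 =f_{d,\ell}+2^{d-1-2\ell}\gamma\,f_{d,\ell+1}.
\]
Substitute this into $1=\sum_\ell\mu_{d-1,\ell}f_{d-1,\ell}$. The
coefficient of $f_{d,\ell}$ becomes
$\gamma^\ell2^{-\binom\ell2}/\prod_{j=-\ell}^{d-\ell}(1+2^j\gamma)$ times
\[
 \gb{d-1}\ell(1+2^{d-\ell}\gamma)
 +2^{d-\ell}\gb{d-1}{\ell-1}(1+2^{-\ell}\gamma)
 =\gb d\ell(1+2^{d-2\ell}\gamma),
\]
where we used the two Pascal rules
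$\gb d\ell=\gb{d-1}\ell+2^{d-\ell}\gb{d-1}{\ell-1}
=2^\ell\gb{d-1}\ell+\gb{d-1}{\ell-1}$. This coefficient is $\mu_{d,\ell}$.

(b) Comparing leading coefficients in Eq.~\eqref{eq:abstract} gives
$2^d=2^{\deg K}$, so $K$ has degree $d$. The value
$f_{d,\ell}(2^{-j}/\beta)$ is zero for $0\leq j<\ell$ and nonzero for
$j=\ell$. Hence $f_{d,0},\ldots,f_{d,d}$ form a basis of the polynomials of
degree at most $d$, and we may write
\[
 K(t)=\sum_{\ell=0}^df_{d,\ell}(t)E_\ell
\]
with constant operators $E_\ell$. Setting $t=0$ gives $\sum_\ell E_\ell=I$.

Put $\theta_\ell=2^{d-\ell}\alpha-2^\ell\beta$. Replacing $t$ by $2t$ shifts
the index in both products of $f_{d,\ell}$, so
\[
 (1+\alpha t)(1-\beta t)f_{d,\ell}(2t)
 =(1+2^{d-\ell}\alpha t)(1-2^\ell\beta t)f_{d,\ell}(t)
 =(1+\theta_\ell t-2^d\alpha\beta t^2)f_{d,\ell}(t).
\]
Equation~\eqref{eq:abstract} therefore says that
$t\sum_\ell f_{d,\ell}(t)(B-\theta_\ell I)E_\ell=0$, and linear independence
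gives $BE_\ell=\theta_\ell E_\ell$. The $\theta_\ell$ strictly decrease, and
$\sum_\ell E_\ell=I$. So $V$ is the direct sum of the spaces
$V_\ell=\ker(B-\theta_\ell I)$, and the $E_\ell$ are the projectors of this
decomposition.

Finally, $\sum_\ell f_{d,\ell}(t)\dim V_\ell=\Tr K(t)=\dim V$. Comparison
with (a) gives $\dim V_\ell=\mu_{d,\ell}\dim V$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectrum}}
\label{app:product-form}
\begin{proof}
By Lemma~\ref{lem:J}, the spaces $\ker J$ and $\ran J$ are invariant under
every $K(t)$, and hence under $B$. The traces of $K(t)$ on them are the
constants $(1-\epsilon/D)N_n$ and $\epsilon N_n/D$, and setting $t=0$ shows
that these are their dimensions. On $\ker J$, Eq.~\eqref{eq:difference} is
Eq.~\eqref{eq:abstract} with $d=n-\epsilon$. On $\ran J$, when $\epsilon=1$,
it is Eq.~\eqref{eq:abstract} with $d=n$. Apply Lemma~\ref{lem:solution}(b)
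and set $t=1$. Equation~\eqref{eq:compact} then follows from
Lemma~\ref{lem:pgm}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:notation}}
\label{app:notation}
\begin{proof}
Put $e=\ell-\delta\geq-1$. Let $G_\ell$ be $|O^+(2\ell,2)|$,
$2|\Sp(2\ell,2)|$, or $|O^-(2\ell+2,2)|$ according as $\delta$ is $1$, $0$,
or $-1$. Factoring $4^j-1$ in Eq.~\eqref{eq:orders} gives, in all three
cases,
\begin{equation}
 G_\ell=2^{\ell e}\prod_{j=1}^\ell(2^j-1)\prod_{j=0}^e(2^j+1).
 \label{eq:G}
\end{equation}

\smallskip\noindent\emph{Multiplicities for $4\nmid k$.}
In this step we also allow $n=0$, with $N_0=1$. In Eq.~\eqref{eq:M} we have
$m=\ell$ if $\delta=1$, and $m=\ell+1$ otherwise. If $e=-1$, then
$\delta=1$ and $m=\ell=0$, and $N_n\mu_{n,0}=D$ as required. If $e\geq0$,
the first two lines of Eq.~\eqref{eq:M} both read
\begin{equation}
 M^{\Ord}_{k,r}(D)=\frac{D\,(D+2^{\ell+e})}{G_\ell}
 \prod_{j=0}^{\ell-1}(D-2^j)\prod_{j=0}^{e-1}(D+2^j).
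 \label{eq:M-uniform}
\end{equation}
This vanishes for $\ell>n$, as does $\mu_{n,\ell}$. For $\ell\leq n$, the
number $N_n\mu_{n,\ell}$ is $2^{\delta\ell-\binom\ell2}$ times the product
of
\begin{gather*}
 \gb n\ell=2^{-\binom\ell2}\,
 \frac{\prod_{j=0}^{\ell-1}(D-2^j)}{\prod_{j=1}^\ell(2^j-1)},
 \qquad
 1+2^{n-2\ell+\delta}=2^{-\ell-e}(D+2^{\ell+e}),\\
 \frac{N_n}{\prod_{j=-e}^{n-e}(1+2^j)}
 =D\,\frac{\prod_{j=n-e+1}^n(1+2^j)}{\prod_{j=-e}^0(1+2^j)}
 =2^eD\,\frac{\prod_{j=0}^{e-1}(D+2^j)}{\prod_{j=0}^e(2^j+1)}.
\end{gather*}
The exponents of two add up to $\delta\ell-\ell^2=-\ell e$, so the product
equals the right side of Eq.~\eqref{eq:M-uniform}.

\smallskip\noindent\emph{Multiplicities for $4\mid k$.}
Passing from $k$ to $k-1$ keeps $\delta$, $h$, and $\ell$, and lowers $m$ by
one. Equation~\eqref{eq:M} gives
\[
 M^{\Ord}_{k,r}(D)=\frac{D^2-1}{D/2}\,M^{\Ord}_{k-1,r}(D/2).
\]
For $m\geq2$ this follows from $W_m(D)=4^{m-2}(D^2-1)W_{m-1}(D/2)$, and for
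$m=1$ both sides are $D^2-1$. By the previous step and
$N_n=2(D+1)N_{n-1}$, the right side equals $(1-1/D)N_n\mu_{n-1,\ell}$.

\smallskip\noindent\emph{Eigenvalues.}
Equation~\eqref{eq:Ost} says that
$|O_k^{\rm st}(2)|=2^{\epsilon(k-2)}G_h$. Extracting $2^j$ from every factor
in Eq.~\eqref{eq:G} gives the total exponent
$\ell e+\binom{\ell+1}2+\binom{e+1}2=\binom{\ell+e+1}2$. At $\ell=h$ this is
$\binom{k-1-\epsilon}2$, and so
\begin{equation}
 |O_k^{\rm st}(2)|=2^{\binom{k-1}2}\,\varphi_h\,\frac{T(1)}{T(\delta-h)}.
 \label{eq:Ost-T}
\end{equation}
Extracting powers of two in the same way gives, for any $a\in\mathbb Z$,
\begin{equation}
 N_n=D\,\frac{T(n+1)}{T(1)},\qquad
 Z_{n,k}=2^{\binom{k-1}2}D\,\frac{T(n+1)}{T(n-k+2)},\qquad
 F_r(2^{a+1})=\frac{T(a+r)}{\varphi_r\,T(a)}.
 \label{eq:NZF}
\end{equation}
Inserting these into Eq.~\eqref{eq:lambda}, with $a=n-k+2$, proves the first
equality in Eq.~\eqref{eq:lambda-T}. For the second, the two products in
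Eq.~\eqref{eq:Lambda} are $T(\delta-h+d-\ell)/T(\delta-h)$ and
$\varphi_h/\varphi_r$, and Eq.~\eqref{eq:parameters} gives
$\delta-h+d-\ell=n-k+r+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
The positive eigenvalues in Proposition~\ref{prop:spectrum} are those with
$\ell\leq h$. By Lemma~\ref{lem:notation}, the ones on $\ker J$ form the
ordinary list, with $r=h-\ell$. Now let $4\mid k$. The numbers
$\Lambda_{n,\ell}$ and $\mu_{n,\ell}$ depend on $k$ only through $\delta$
and $h$, so they are the same for $k$ and $k-1$. Lemma~\ref{lem:notation} at
$k-1$ therefore identifies the positive eigenvalues on $\ran J$ with the
exceptional list, with $r-1=h-\ell$. All other eigenvalues vanish, and
Lemma~\ref{lem:pgm} gives the optimality claim and Eq.~\eqref{eq:optimum}.
\end{proof}

\subsection{The order of the stochastic orthogonal group}
\label{app:order}
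This subsection only confirms that the number in Eq.~\eqref{eq:Ost},
equivalently Eq.~\eqref{eq:Ost-T}, is the order of the group. Both are one
for $k=1$. Let $k\geq2$. The group preserves the dot product, so the
stabilizer of the basis vector $\bm e_k$ is $O_{k-1}^{\rm st}(2)$.

The orbit of $\bm e_k$ consists of all $x\neq\bm1$ of weight $1\bmod4$.
Indeed, given such an $x$, choose $j$ with $x_j=0$. Then $v=x+\bm e_j$ has
weight $2\bmod4$, so $z\mapsto z+(z\cdot v)v$ lies in the group. It sends
$x$ to $\bm e_j$, which a coordinate permutation sends to $\bm e_k$. The
orbit thus has size $2^{k-2}+2^{k/2-1}\sin(k\pi/4)$, less one if
$k\equiv1\pmod4$.

In passing from $k-1$ to $k$, the right side of Eq.~\eqref{eq:Ost-T} gains
the factor $2^{k-2}$, a further factor $1-2^{-h}$ if
$k\equiv1,5,6,7\pmod8$, and a further factor $1+2^{\delta-h}$ if
$k\equiv1,2,3,5\pmod8$. By Table~\ref{tab:parameters}, their product is the
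orbit size in each case.

\section{The critical window}
\subsection{Proof of Lemma~\ref{lem:factors}}
\label{app:factors}
\begin{proof}
We have $T(0)=A$, $Q=A\varphi_\infty$, $R_c=A/T(c-1)$, and
\begin{equation}
 T(a)\,T(1-a)=2A^2\,2^{a(a-1)/2}\qquad(a\in\mathbb Z).
 \label{eq:reflection}
\end{equation}
The last identity holds at $a=0$, and both sides gain the factor $2^a$ when
$a$ increases by one. For $r\geq0$, Eqs.~\eqref{eq:limit-data},
\eqref{eq:NZF}, and~\eqref{eq:reflection} now give
$\lambda_r(c)=\varphi_\infty T(r+2-c)/\varphi_r$. This is
Eq.~\eqref{eq:lambda-product}, and with Eq.~\eqref{eq:lambda-T} it gives the
first identity in Eq.~\eqref{eq:factors}. For $r<0$, both sides of each of
these two identities vanish.

For the weights put $a=d-\ell+\delta$, so that $a-\ell=u+2$ with $u=2r-c$.
In Eq.~\eqref{eq:f-mu} substitute
\[
 \gb d\ell=\frac{2^{\ell(d-\ell)}\varphi_d}{\varphi_\ell\varphi_{d-\ell}},
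 \qquad
 \prod_{j=-\ell}^{d-\ell}(1+2^{j+\delta})=\frac{T(a+1)}{T(\delta-\ell)}
 =\frac{2A^2\,2^{a(a+1)/2}}{T(-a)\,T(\delta-\ell)}.
\]
The exponents of two add up to
$\ell a-\binom\ell2-a(a+1)/2=-(u+2)(u+3)/2$. The second identity follows,
because Eq.~\eqref{eq:limit-data} can be written as
\begin{equation}
 w_r(c)=(1+2^{u+2})\,b_u,\qquad
 b_u:=\frac{2^{-(u+2)(u+3)/2}}{2A^2\varphi_\infty}.
 \label{eq:b}
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}
\label{app:curve}
\begin{proof}
Index the terms by $r=h-\ell\in\mathbb Z$, with weight zero unless
$0\leq\ell\leq d=n-\epsilon$. For fixed $r$, each of $h$, $\ell$, and
$d-\ell$ is $n/2+O(1)$, so the two correction factors in
Eq.~\eqref{eq:factors} tend to one. They are also bounded by an absolute
constant, since $\varphi_\infty\leq\varphi_j\leq1$, and $1\leq T(a)\leq2A$
for $a\leq1$.

Lemma~\ref{lem:solution}(a) at $t=0$ and $t=1$ gives
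$\sum_\ell\mu_{d,\ell}=\sum_\ell\mu_{d,\ell}\Lambda_{d,\ell}=1$. By Fatou's
lemma, $w_r(c)(1+\lambda_r(c))$ is summable over $r$. A constant multiple of
it dominates the terms of these two sums and of $s_d$. Hence
\begin{equation}
 \sum_{r\in\mathbb Z}w_r(c)=\sum_{r\in\mathbb Z}w_r(c)\lambda_r(c)=1,
 \qquad s_{n-\epsilon}\longrightarrow\sqrt{P_\infty(c)}.
 \label{eq:moments}
\end{equation}
The Cauchy--Schwarz inequality gives $0\leq s_d\leq1$ for every $d$. By
Eq.~\eqref{eq:compact}, $\sqrt{P^*_{n,k}}$ therefore differs from
$s_{n-\epsilon}$ by at most $2^{-n}$.
\end{proof}

\section{Tails of the limiting curve}
\subsection{Proof of Proposition~\ref{prop:tails}}
\label{app:tails}
\begin{proof}
\emph{Left tail.} We suppress the argument $c$. By
Eq.~\eqref{eq:lambda-product}, $\lambda_r\geq\lambda_0$ for $r\geq0$, so
$\sqrt{\lambda_r}\leq\lambda_r/\sqrt{\lambda_0}$. With
Eq.~\eqref{eq:moments}, this gives
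\[
 w_0\lambda_0\leq\sqrt{\lambda_0P_\infty(c)}\leq1.
\]
As $c\to-\infty$ we have $R_c\to A$, and so
$w_0\lambda_0=(1+2^{c-2})R_c/A\to1$. Thus
$P_\infty(-m)\sim1/\lambda_0(-m)\sim2^{-(m^2+3m+4)/2}/(AQ)$.

\smallskip\noindent\emph{Right tail.} Let $c\to+\infty$ within one parity
class, and put $\eta=2^{-c/2}\leq1$. We sum over the integers $u=2r-c$ of
that parity. The weight $\omega_u:=w_r(c)$ depends only on $u$, and
Eq.~\eqref{eq:moments} gives
\begin{equation}
 2^{c+1}\bigl(1-\sqrt{P_\infty(c)}\bigr)
 =\sum_u\omega_u\Bigl(\frac{\sqrt{\lambda_r}-1}\eta\Bigr)^2,
 \qquad
 \lambda_r=\prod_{j\geq1}(1-\eta\,2^{-u/2-j})(1+\eta\,2^{u/2+2-j}).
 \label{eq:right}
\end{equation}
For fixed $u$ we have $(\lambda_r-1)/\eta\to L_u:=2^{u/2+2}-2^{-u/2}$.
Expanding the product in powers of $\eta$ also gives
\[
 \frac{|\sqrt{\lambda_r}-1|}\eta\leq\frac{|\lambda_r-1|}\eta
 \leq\prod_{j\geq1}(1+2^{-u/2-j})(1+2^{u/2+2-j})=2^{u^2/8+O(|u|+1)}.
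\]
Since $\omega_u=2^{-u^2/2+O(|u|+1)}$, dominated convergence shows that the
sum in Eq.~\eqref{eq:right} tends to $\sum_u\omega_uL_u^2/4$.

Put $\xi=2^{u+2}$. Then $L_u^2/4=(\xi-1)^2/\xi$, and Eq.~\eqref{eq:b} gives
$\omega_u=(1+\xi)b_u$ and $b_{u-1}=\xi b_u$. Hence
\[
 \omega_u\bigl(L_u^2/4-1\bigr)=(\xi^2-2\xi-2+\xi^{-1})\,b_u
 =2(b_{u-2}-b_u)+2(b_{u+1}-b_{u-1}).
\]
This telescopes to zero over either parity class, so the limit is
$\sum_u\omega_u=1$. Thus $1-\sqrt{P_\infty(c)}\sim2^{-c-1}$, and
$1-P_\infty(c)\sim2^{-c}$.
\end{proof}

\end{document}
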